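# Can a Small Conic Program Close the Relaxation Gap of Robust Adversarial Training with Synthetic Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial logistic regression can be made distributionally robust over the intersection of two Wasserstein balls, one around real data and one around synthetic data. The static convex relaxation proposed for this problem has no error bound, and we show that it can lose an unbounded factor. Piecewise affine approximation of the loss reaches accuracy $\delta$, but its size grows as $\delta^{-1/2}$. For the $\ell_1$, $\ell_2$ and $\ell_\infty$ transport costs, we construct a conservative conic relaxation whose size is polynomial in $\log(1/\delta)$ and whose value is within a factor $1+\delta$ of the worst-case risk of every classifier. The Euclidean case uses sum-of-squares certificates that converge exponentially without any nondegeneracy condition on the worst-case points. The $\ell_1$ case replaces $2^n$ constraints by $O(n^2)$ interlacing univariate functions.

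## 1 Introduction

Synthetic data can shrink the ambiguity set of a distributionally robust model. Anonymous (n.d.), called the source paper below, does this for adversarial logistic regression by intersecting two Wasserstein balls. The dual of the resulting problem, Synth, has a nonconcave maximization inside each constraint. Theorem 1 of the source paper, which also appears in Selvi et al. (2025), replaces these constraints by a static relaxation, ProxSynth. The theorem says that ProxSynth is convex and conservative, but does not bound its error.

A controlled error follows from the exact reformulations for piecewise concave losses of Rychener et al. (2024) and Wang et al. (2024). One replaces the logloss by a maximum of $K$ affine functions. The best such approximation has error of order $K^{-2}$, so the size of this formulation is exponential in the number of correct digits.

We ask whether one conservative conic program can have size polynomial in the number of correct digits. The contributions are:

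- We show that both the value of ProxSynth and the risk of its classifier can exceed the optimum by an unbounded factor (Section 3).
- For $q\in\{1,2,\infty\}$, the three norms that the source paper singles out for conic solvers, we give a conservative relaxation with relative error $\delta$ and size polylogarithmic in $1/\delta$ (Section 4). For $q=\infty$ it is exact.
- For all other norms we obtain the same relative guarantee, but only with size of order $\delta^{-1/2}$.

Appendix A fixes notation, Appendix B gives the constructions, and Appendix C contains the proofs.

## 2 Problem setting and preliminaries

Instances are $\xi=(x,y)\in\Xi=\mathbb R^n\times\{-1,+1\}$, and $p,q\in[1,\infty]$. Put $f(w)=\log(1+e^w)$.

**Adversarial loss** Under $\ell_p$ attacks of strength $\alpha\ge0$, the logloss becomes
$$\ell^\alpha_\beta(x,y)=\sup_{\|z\|_p\le\alpha}f\big(-y\beta^\top(x+z)\big)=f\big(\alpha\|\beta\|_{p^\star}-y\beta^\top x\big).$$

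**Ambiguity sets** Let $\mathbb P_N$ and $\widehat{\mathbb P}_{\widehat N}$ be the empirical distributions of the real instances $\xi^i=(x^i,y^i)$ and the synthetic instances $\hat\xi^j=(\hat x^j,\hat y^j)$.

**Definition 1.** *For $\kappa>0$, $\mathrm W$ is the type-1 Wasserstein distance of the metric $d(\xi,\xi')=\|x-x'\|_q+\kappa\mathbb 1[y\ne y']$. The closed ball of radius $\varepsilon$ around $\mathbb P$ is $\mathfrak B_\varepsilon(\mathbb P)$.*

The training problem is
$$\underset{\beta\in\mathbb R^n}{\text{minimize}}\quad V(\beta):=\sup_{\mathbb Q\in\mathfrak B_\varepsilon(\mathbb P_N)\cap\mathfrak B_{\hat\varepsilon}(\widehat{\mathbb P}_{\widehat N})}\mathbb E_{\mathbb Q}[\ell^\alpha_\beta(x,y)].\tag{Synth}$$

**Assumption 1.** *The overlap $\Delta:=\min\{\varepsilon,\ \hat\varepsilon,\ \tfrac12(\varepsilon+\hat\varepsilon-\mathrm W(\mathbb P_N,\widehat{\mathbb P}_{\widehat N}))\}$ is positive.*

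Let $X$ be the largest $q$-norm of a real or synthetic feature vector, and put $\Gamma=1+X/\Delta$.

## 3 The dual problem and its static relaxation

**Definition 2.** *For $a,\hat a\in\mathbb R^n$, the pair set $\mathcal K(a,\hat a)$ consists of all $(\omega,m,\lambda,\hat\lambda,t)$ with $\lambda,\hat\lambda\ge0$ and*
$$f(m+\omega^\top x)-\lambda\|x-a\|_q-\hat\lambda\|x-\hat a\|_q\le t\qquad\forall x\in\mathbb R^n.$$

Letting $x$ tend to infinity shows that every point of the pair set satisfies
$$\|\omega\|_{q^\star}\le\lambda+\hat\lambda.\tag{1}$$
Given convex sets $\mathcal K_{ij}$, consider the following problem in the variables $\beta,m,\lambda,\hat\lambda,s,\hat s$:
$$\begin{aligned}\text{minimize}\quad&\varepsilon\lambda+\hat\varepsilon\hat\lambda+\frac1N\sum_is_i+\frac1{\widehat N}\sum_j\hat s_j\\ \text{subject to}\quad&\big(-l\beta,\ m,\ \lambda,\ \hat\lambda,\ s_i+\hat s_j+\kappa\lambda\mathbb 1[l\ne y^i]+\kappa\hat\lambda\mathbb 1[l\ne\hat y^j]\big)\in\mathcal K_{ij}\quad\forall i,j,\ l=\pm1,\\&m\ge\alpha\|\beta\|_{p^\star}.\end{aligned}\tag{Dual}$$
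Write $V'(\beta)$ for its optimal value when $\beta$ is fixed.

**Lemma 1.** *Let Assumption 1 hold and let $\mathcal K_{ij}=\mathcal K(x^i,\hat x^j)$. For every $\beta$ we have $V'(\beta)=V(\beta)$, and some minimizer satisfies $\Delta(\lambda+\hat\lambda)\le V(\beta)$. Moreover, $V(\beta)\ge1/(4\Gamma)$.*

The duality is known (Awasthi et al., 2022; Rychener et al., 2024). The two bounds will convert additive errors into relative ones.

ProxSynth is problem Dual with $\mathcal K(a,\hat a)$ replaced by the set of points for which some $z$ satisfies
$$f\big(m+\omega^\top a+z^\top(\hat a-a)\big)\le t,\qquad\|\omega-z\|_{q^\star}\le\lambda,\qquad\|z\|_{q^\star}\le\hat\lambda.$$
The source paper also imposes $s,\hat s\ge0$. The next result holds with or without that restriction.

**Proposition 1.** *For every $q$ and $\eta\in(0,1)$, there is an instance satisfying Assumption 1 on which ProxSynth has value $\log2$ and its only optimal classifier has $V(\beta)=\log2$, whereas $\inf_\beta V(\beta)\le\eta(1+\log(1/\eta))$.*

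The proof also shows that Lemma 1 would be false with $s,\hat s\ge0$. We therefore leave these variables free.

## 4 Reducing conservatism to a factor of $1+\delta$

**Theorem 1.** *There is a universal constant $C$ with the following property. Let Assumption 1 hold, let $q\in\{1,2,\infty\}$ and let $\delta\in(0,1)$. With the sets $\mathcal K_{ij}$ of Appendix B, problem Dual satisfies*
$$V(\beta)\le V'(\beta)\le(1+\delta)V(\beta)\qquad\text{for all }\beta\in\mathbb R^n.$$
*Each of its $2N\widehat N$ membership constraints has the following conic description.*

1. *For $q=2$: $O(1)$ second-order cones of dimension $O(n)$, and $O(k^3)$ linear matrix inequalities of order $O(k^3)$, where $k=\lceil\log_2(C\Gamma/\delta)\rceil$.*
2. *For $q=1$: $O(n^2k+k^2)$ linear matrix inequalities of order $O(k)$, where $k=\lceil\log_2(Cn^3\Gamma/\delta)\rceil$.*
3. *For $q=\infty$: $O(n^2)$ linear inequalities and $O(n)$ exponential cones. Here $V'=V$.*

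Every feasible solution thus certifies an upper bound on the worst-case risk, as in ProxSynth. In addition, an optimal classifier of the relaxation has worst-case risk at most $(1+\delta)\inf_\beta V(\beta)$. No bound on $\beta$ is needed, and the size does not depend on $\alpha$ or $\kappa$.

**The case of touching balls** If the balls intersect but $\Delta=0$, the same programs are still conservative. Their value is then at most $\eta$ plus the worst-case risk for the radii $\varepsilon+\eta X$ and $\hat\varepsilon+\eta X$, where $\eta=O(n^32^{-k})$ and $X>0$ (Appendix C.3).

**The case of other norms** We do not obtain logarithmic size for $q\notin\{1,2,\infty\}$. Combining piecewise affine approximation with Lemma 1 gives the following.

**Proposition 2.** *Under Assumption 1, for every $q\in[1,\infty]$ and integer $K\ge1$, there are sets $\mathcal K_{ij}$, each described by $O(K)$ linear and $q^\star$-norm constraints, such that $V\le V'\le(1+15\Gamma/K^2)V$.*

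## 5 Related work

Awasthi et al. (2022) approximate a constraint of the type in Definition 2 with an additive error proportional to $\|a-\hat a\|$. Selvi et al. (2025) argue that Synth is NP-hard by reducing it to a class of NP-hard two-stage robust problems. A reduction in that direction does not preclude Theorem 1. Şen et al. (2026) give static and affine approximations for intersections of many ambiguity sets. Their formulations scale better than ours in the number of samples and are exact in special cases. Dizon et al. (2026) give a convergent semidefinite hierarchy for piecewise polynomial losses over one ball.

Conic approximations of logarithmic size go back to Ben-Tal & Nemirovski (2001); see also Fawzi et al. (2019). Our Euclidean construction applies the certificates of Lasserre (2001) on a graded mesh, as used in the $hp$ finite element method (Guo & Babuška, 1986). Lemma 7 is a holomorphic version of the variable elimination step of Fefferman & Phong (1978). Bach & Rudi (2023) prove exponential convergence of sum-of-squares bounds under a strict second-order condition. We cannot assume such a condition, since our estimate must be uniform over the whole pair set.

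For $q=1$ we use the min-max theorem of Edmonds (1970) and the standard approximation of the exponential by repeated squaring. Processing the coordinates in a fixed order was suggested by the compact formulation of Border's polytope by Alaei et al. (2012).

## 6 Conclusion

For the three standard transport norms, a conservative conic relaxation of Synth can reach any relative accuracy with size polynomial in the number of digits. The result concerns formulation size, with real coefficients. The constants and exponents for $q=2$ are large and not optimized, and we report no experiments. Whether logarithmic size is possible for the remaining $\ell_q$ norms is left open.

## References

Alaei, Fu, Haghpanah, Hartline, Malekian. Bayesian optimal auctions via multi- to single-agent reduction. *EC*, 2012.

Anonymous. Can synthetic data reduce conservatism of distributionally robust adversarial training? Manuscript, n.d.

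Awasthi, Jung, Morgenstern. Distributionally robust data join. arXiv:2202.05797, 2022.

Bach, Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM J. Optim.*, 2023.

Ben-Tal, Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.

Dette, Studden. Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. *Linear Algebra Appl.*, 2002.

Dizon, Huang, Chuong, Li, Jeyakumar. Convergent lifted Lasserre hierarchy of SDPs for minimizing expectation of piecewise polynomial loss over Wasserstein balls. arXiv:2602.20660, 2026.

Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.

Fawzi, Saunderson, Parrilo. Semidefinite approximations of the matrix logarithm. *Found. Comput. Math.*, 2019.

Fefferman, Phong. On positivity of pseudo-differential operators. *PNAS*, 1978.

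Guo, Babuška. The h-p version of the finite element method. *Comput. Mech.*, 1986.

Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 2001.

Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Rychener, Esteban-Pérez, Morales, Kuhn. Wasserstein distributionally robust optimization with heterogeneous data sources. arXiv:2407.13582, 2024.

Selvi, Kreačić, Ghassemi, Potluru, Balch, Veloso. Distributionally and adversarially robust logistic regression via intersecting Wasserstein balls. *UAI*, 2025.

Şen, Selvi, Pauphilet, Kuhn. Efficient data fusion in distributionally robust optimization. arXiv:2611.34495, 2026.

Wang, Chen, Wang. Contextual optimization under covariate shift: a robust approach by intersecting Wasserstein balls. arXiv:2406.02426, 2024.

# Supplementary Materials

## A Notation

The dual exponent of $q$ is $q^\star$. We write $u\lesssim v$ if $u\le Cv$ for a universal constant $C$, and $u\asymp v$ if also $v\lesssim u$. The closed complex polydisc of radius $r$ around $0$ is $\mathbb D(r)$. All holomorphic functions below are real at real points. For $A\subseteq[n]$, we write $v(A)=\sum_{i\in A}v_i$. The binary entropy is $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$.

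## B Constructing the relaxation

Fix $a,\hat a$. Put $\mathcal K=\mathcal K(a,\hat a)$, $D=\|a-\hat a\|_q$ and $\Lambda=(\lambda+\hat\lambda)D/2$. All systems below include $\lambda,\hat\lambda\ge0$, and $k\ge1$ is an integer.

**Definition 3.** *A set $\mathcal K'$ is $\eta$-tight if $\mathcal K'\subseteq\mathcal K$ and every point of $\mathcal K$ enters $\mathcal K'$ once $t$ is increased by at least $\eta(1+\Lambda)$.*

Since $\mathcal K$ is closed under increasing $t$, it suffices to find, for each point, one increase of at most $\eta(1+\Lambda)$ that works.

**Lemma 2.** *Under Assumption 1, if every $\mathcal K_{ij}$ is $\eta$-tight, then $V\le V'\le(1+5\Gamma\eta)V$.*

If $D=0$, then $\mathcal K$ is given by (1) and $f(m+\omega^\top a)\le t$, because $f$ is 1-Lipschitz. Such pairs keep this exact description, which needs two exponential cones. Assume from now on that $D>0$.

As in the source paper, infimal convolution (Rockafellar, 1970, Theorem 16.4) gives
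$$\begin{aligned}\Psi(\theta)&:=\sup_x\big\{\theta(m+\omega^\top x)-\lambda\|x-a\|_q-\hat\lambda\|x-\hat a\|_q\big\}\\&=\min_z\big\{\theta(m+\omega^\top a)+z^\top(\hat a-a):\ \|\theta\omega-z\|_{q^\star}\le\lambda,\ \|z\|_{q^\star}\le\hat\lambda\big\}.\end{aligned}\tag{2}$$
The function $\Psi$ is convex. Since $f(w)=\max_{\theta\in[0,1]}\{\theta w+H(\theta)\}$, membership in $\mathcal K$ means that $\Psi+H\le t$ on $[0,1]$.

### B.1 The case $q=2$

If $n=1$, append a zero coordinate to $a,\hat a,\omega$. Let $\nu=(\hat a-a)/D$, $o=(a+\hat a)/2$ and $\omega_\perp=\omega-(\omega^\top\nu)\nu$. Define $\sigma\ge1$ and $\tau\in[-1,1]$ by
$$\|x-a\|_2=\tfrac D2(\sigma+\tau),\qquad\|x-\hat a\|_2=\tfrac D2(\sigma-\tau).$$
Then $x-o$ has component $\frac D2\sigma\tau$ along $\nu$, and its orthogonal component has length $\frac D2\sqrt{\sigma^2-1}\sqrt{1-\tau^2}$. With a new variable $c$, put
$$\mu=\tfrac D2(\lambda-\hat\lambda),\quad b=\tfrac D2\omega^\top\nu,\quad\rho=\sqrt{b^2+c^2},\quad T(\theta)=t-\theta(m+\omega^\top o)-H(\theta),$$
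$$S(\theta,\sigma,\tau)=T(\theta)+\Lambda\sigma+\mu\tau-\theta b\sigma\tau-\theta c\sqrt{\sigma^2-1}\sqrt{1-\tau^2}.$$
The function $S$ is nonincreasing in $c$. For $c=\frac D2\|\omega_\perp\|_2$,
$$\inf_{\sigma,\tau}S(\theta,\sigma,\tau)=t-H(\theta)-\Psi(\theta).\tag{3}$$

Around a center $(\theta_0,\sigma_0,\tau_0)\in(0,1)\times(1,\infty)\times(-1,1)$, use the local coordinates
$$(\theta,\sigma,\tau)=(\theta_0+h_1z_1,\ \sigma_0+h_2z_2,\ \tau_0+h_3z_3),\qquad h_1=\theta_0(1-\theta_0),\quad h_2=\sigma_0-1,\quad h_3=1-\tau_0^2.$$
Let $r_*\le1/4$ be the universal constant of Lemma 8, and put $w=4z/r_*$. The *cell* at this center is the set $w\in[-1,1]^3$. Its side lengths are proportional to the distances to the boundary. A product of geometric grids therefore covers
$$\Omega_k=[e^{-k},1-e^{-k}]\times[1+e^{-2k},e^k]\times[-1+e^{-4k},1-e^{-4k}]$$
by $O(k^3)$ cells centered in $\Omega_k$.

Let $S^{[d]}$ be the Taylor polynomial of $S$ in $w$ of total degree $d$. Its coefficients are affine in $(\omega,m,\lambda,\hat\lambda,t,c)$. Let $\Sigma_d$ be the cone of polynomials $\varsigma_0+\sum_{i=1}^3(1-w_i^2)\varsigma_i$, where each $\varsigma_i$ is a sum of squares of polynomials of degree at most $d$. It is described by four positive semidefinite matrices of order $O(d^3)$. The relaxation is
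$$\begin{gathered}c\ge\tfrac D2\|\omega_\perp\|_2,\qquad\rho\le\Lambda,\qquad\max\{\Psi(0),\Psi(1)\}\le t-H(e^{-k}),\\S^{[3k]}-C_1(1+\Lambda)2^{-k}\in\Sigma_{3k}\quad\text{for every cell},\end{gathered}\tag{4}$$
where $\Psi(0)$ and $\Psi(1)$ are represented through (2).

**Lemma 3.** *For a sufficiently large universal $C_1$, system (4) defines an $O(2^{-k})$-tight set.*

### B.2 The case $q=1$

Put $d_i=|\hat a_i-a_i|$, $D_l=d([l])$, $I_l=[0,D-D_l]$ and $\eta=6n2^{-k}$. Define
$$U(u)=t-5n^2\eta+\lambda u+\hat\lambda(D-u),$$
$$v_0=m+\omega^\top a-U(0),\qquad v_i=\omega_i(\hat a_i-a_i)-(\lambda-\hat\lambda)d_i.$$
A *spline* on $[0,L]$ is a possibly discontinuous piecewise polynomial of degree at most $6k$ with breakpoints $2^{-j}L$ and $(1-2^{-j})L$, $j\in[k]$. Each breakpoint belongs to the piece on its right. If $L=0$, a spline is a scalar.

The new variables are splines $\varphi_{i,l}$ on $I_l$ for $1\le i\le l\le n$, and splines $\chi,w^U_j,w^\chi_j$ on $[0,D]$ for $0\le j\le k$. Besides (1), require for all $l\in[n]$ and $u\in I_l$ that
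$$\varphi_{i,l-1}(u)-\eta\le\varphi_{i,l}(u)\le\varphi_{i,l-1}(u+d_l)+\eta\qquad(i<l),\tag{5}$$
$$\Big|\sum_{i\le l}\varphi_{i,l}(u)-\chi(u+D_l)+\chi(u)\Big|\le\eta,\tag{6}$$
and require
$$v_0+\chi(0)+\sum_{i=1}^n\max\{v_i+\varphi_{i,n}(0),0\}\le\eta.\tag{7}$$
Finally, require on $[0,D]$, for $Z\in\{U,\chi\}$ and $j<k$,
$$\begin{pmatrix}w_0^Z&1\\1&1+2^{-k}Z\end{pmatrix}\succeq0,\qquad\begin{pmatrix}w^Z_{j+1}&w^Z_j\\w^Z_j&1\end{pmatrix}\succeq0,\qquad w_k^U+w_k^\chi\le1+\eta.\tag{8}$$

A symmetric polynomial matrix of degree at most $2d$ is positive semidefinite on $[-1,1]$ if and only if it equals $\varsigma_0+(1-u^2)\varsigma_1$ for sum-of-squares matrices of degree at most $2d$ (Dette & Studden, 2002; the scalar case is the Markov–Lukács theorem). Each of the $O(n^2+k)$ conditions in (5), (6) and (8) is polynomial on $O(k)$ fixed intervals. This gives the size stated in Theorem 1.

**Lemma 4.** *The system (1), (5)–(8) defines a $31n^32^{-k}$-tight set.*

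### B.3 The case $q=\infty$

For $u\in[0,D]$, put
$$x_i^-(u)=\max\{a_i-u,\ \hat a_i-D+u\},\qquad x_i^+(u)=\min\{a_i+u,\ \hat a_i+D-u\}.$$

**Lemma 5.** *The set $\mathcal K$ is described exactly by (1) and the constraints*
$$f\Big(m+\sum_i\max\{\omega_ix_i^-(u),\ \omega_ix_i^+(u)\}\Big)\le t+\lambda u+\hat\lambda(D-u)\tag{9}$$
*at the at most $2n$ points $u=\frac12(D\pm|\hat a_i-a_i|)$, $i\in[n]$.*

## C Proofs

### C.1 Proof of Lemma 1

Let $\mathbb Q$ lie in both balls. Glue its two optimal couplings into a random triple $(\xi,\xi^I,\hat\xi^J)$, with $I$ and $J$ each uniform. Any feasible point of Dual satisfies
$$\ell^\alpha_\beta(\xi)\le\lambda d(\xi,\xi^I)+\hat\lambda d(\xi,\hat\xi^J)+s_I+\hat s_J.$$
Taking expectations gives $V\le V'$. This step does not use Assumption 1.

Let $v(r,\hat r)$ be the worst-case risk of $\beta$ for radii $r,\hat r\ge0$ with $r+\hat r\ge\mathrm W(\mathbb P_N,\widehat{\mathbb P}_{\widehat N})$. For such radii, both balls contain a common mixture of the two empirical distributions. The function $v$ is nonnegative and nondecreasing. It is finite because the loss grows linearly, and concave because $\mathrm W$ is convex. Hence it has a supergradient $(\lambda,\hat\lambda)\ge0$ at the interior point $(\varepsilon,\hat\varepsilon)$.

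Take any points $\xi_{ij}$ and any coupling $\pi$ of the uniform distributions on $[N]$ and $[\widehat N]$. Put $r=\sum\pi_{ij}d(\xi_{ij},\xi^i)$ and $\hat r=\sum\pi_{ij}d(\xi_{ij},\hat\xi^j)$. Then
$$\sum\pi_{ij}\ell^\alpha_\beta(\xi_{ij})\le v(r,\hat r)\le V(\beta)+\lambda(r-\varepsilon)+\hat\lambda(\hat r-\hat\varepsilon).$$
So the numbers $c_{ij}=\sup_\xi\{\ell^\alpha_\beta(\xi)-\lambda d(\xi,\xi^i)-\hat\lambda d(\xi,\hat\xi^j)\}$ satisfy $\sum\pi_{ij}c_{ij}\le V(\beta)-\lambda\varepsilon-\hat\lambda\hat\varepsilon$ for every $\pi$. In particular they are finite. Linear programming duality gives $s,\hat s$ with $s_i+\hat s_j\ge c_{ij}$ and objective value at most $V(\beta)$. This proves equality and attainment.

Next, $0\le v(\varepsilon-\Delta,\hat\varepsilon-\Delta)\le V(\beta)-\Delta(\lambda+\hat\lambda)$. If $X\|\beta\|_{q^\star}>1$, then (1) gives $V(\beta)\ge\Delta/X\ge1/\Gamma$. Otherwise a feasible mixture gives $V(\beta)\ge f(-1)>1/4$. □

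### C.2 Proof of Proposition 1

Take $n=N=\widehat N=1$, $\alpha=0$, $\kappa=5$, $\xi^1=(1,+1)$, $\hat\xi^1=(5,+1)$, $\varepsilon=1+\eta$ and $\hat\varepsilon=3+\eta$. Then $\Delta=\eta$.

In the ProxSynth constraint for $l=1$, the argument of $f$ is $(\omega-z)+5z\ge-\lambda-5\hat\lambda$. Since $f(w)\ge\log2+w/2$, the objective is at least
$$\log2+(\lambda+\hat\lambda)/2\ge\log2+|\beta|/2.$$
The value $\log2$ is attained at $\beta=0$, and $V(0)=\log2$.

Let $g(\xi)=\operatorname{dist}(x,[1,5])+5\cdot\mathbb 1[y=-1]$. Then $d(\xi,\xi^1)+d(\xi,\hat\xi^1)=4+2g(\xi)$, so $\mathbb E_{\mathbb Q}[g]\le\eta$ on the intersection. For $\beta>0$ we have $\ell^0_\beta\le e^{-\beta}+\beta g$. The choice $\beta=\log(1/\eta)$ proves the claim.

Finally, under $s,\hat s\ge0$, inequality (1) would force $V'(\beta)\ge|\beta|$. This exceeds $V(\beta)$ at $\beta=\log(1/\eta)$ when $\eta$ is small. □

### C.3 Proof of Lemma 2

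The inclusions $\mathcal K_{ij}\subseteq\mathcal K(x^i,\hat x^j)$ give $V\le V'$. For the minimizer of Lemma 1, every pair satisfies
$$1+\Lambda\le1+(\lambda+\hat\lambda)X\le5\Gamma V(\beta).$$
Adding $\eta(1+(\lambda+\hat\lambda)X)$ to every $s_i$ makes this minimizer feasible for the tight sets. The objective rises by at most $5\Gamma\eta V(\beta)$. □

For touching balls, apply the same shift to the minimizer for the radii $\varepsilon+\eta X$ and $\hat\varepsilon+\eta X$, which satisfy Assumption 1. This proves the statement in Section 4.

### C.4 Proof of Lemma 3

We first show that a nonnegative $S$ has a decomposition of the following form on every cell, with uniform constants.

**Definition 4.** *A function is $(r,M)$-tame if on $\mathbb D(r)$ it equals $\sum_{j=1}^3f_j(z)^2+\sum_ig_i(z_i)$, where all $f_j,g_i$ are holomorphic, $|f_j|^2\le M$, $|g_i''|\le M$, and $g_i\ge0$ on $[-r,r]$.*

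If a separable function $\sum_ig_i(z_i)$ is nonnegative on a real box, moving constants between its terms makes each term nonnegative.

**Lemma 6.** *Let $F=\sum_ig_i(z_i)+Y$, with all terms holomorphic on $\mathbb D(r_0)$, $|g_i''|\le M'$ and $|Y|\le M$. Suppose $F\ge M/K>0$ at the real points, where $K\ge1$. Then $F$ is $(r_0/(8K),\max\{M,M'\})$-tame, with one square.*

*Proof.* The Schwarz lemma gives $|Y-Y(0)|\le M/(4K)$ on $\mathbb D(r_0/(8K))$. There $Y-Y(0)+M/(2K)$ has positive real part, so it is a holomorphic square. Its modulus is at most $3M/(4K)$. What remains of $F$ is separable and positive at the real points. □

**Lemma 7.** *Let $F$ be holomorphic on $\mathbb D(r_0)\subset\mathbb C^2$ and nonnegative at the real points. With subscripts denoting partial derivatives, put $J=F(0)+\max_{i,j}|F_{ij}(0)|$, and suppose that*
$$|F_{11}|,\ |F_{22}|\le KJ\quad\text{on }\mathbb D(r_0).\tag{10}$$
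*Let $M$ be the largest modulus of a second partial derivative on $\mathbb D(r_0/2)$. Then $F$ is $(r,C'M)$-tame with one square, where $r$ and $C'$ depend only on $r_0$ and $K$.*

*Proof.* We have $\partial_1F_{12}=\partial_2F_{11}$ and $\partial_2F_{12}=\partial_1F_{22}$. Cauchy's estimates and (10) therefore bound $M$ by a constant times $J$. If $M=0$, then $F$ is affine, hence separable. Otherwise rescale and rename $K$, so that all second derivatives are bounded by $1$ on $\mathbb D(1)$ and $J\ge1/K$. Then $Y=F-F(0)-\nabla F(0)^\top z$ satisfies $|Y|\le2\|z\|_\infty^2$. Let $\epsilon\in(0,1)$ be a constant depending only on $K$, chosen below.

*Case $F(0)\ge\epsilon$.* For real $z$ with $\|z\|_\infty^2\le\epsilon/24$, the inequality $F(2z)\ge0$ gives
$$F(z)\ge F(0)/2-6\|z\|_\infty^2\ge\epsilon/4.$$
Lemma 6 applies.

*Case $F(0)<\epsilon$.* Nonnegativity at distance $\sqrt\epsilon$ along the axes gives $|F_i(0)|\le2\sqrt\epsilon$. For a real unit vector $v$ and $h=\epsilon^{1/4}$,
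$$0\le F(hv)+F(-hv)=2F(0)+h^2v^\top\nabla^2F(0)v+O(h^4).$$
Thus $\nabla^2F(0)+C\sqrt\epsilon\,I\succeq0$. A positive semidefinite matrix has an entry of largest modulus on its diagonal. For small $\epsilon$ we may therefore assume, after exchanging the variables, that $F_{11}(0)\ge1/(2K)$.

Choose $r_1=r_1(K)<1$ so that $|F_{11}-F_{11}(0)|\le F_{11}(0)/4$ on $\mathbb D(r_1)$. Choose $r_2\le r_1$, and decrease $\epsilon$, so that $2K(2\sqrt\epsilon+r_2)\le r_1/2$. For $|z_2|\le r_2$, the map
$$z_1\mapsto z_1-F_1(z_1,z_2)/F_{11}(0)$$
is a $\frac14$-contraction of the disc $|z_1|\le r_1$ into itself. Its fixed point $\zeta(z_2)$ is the uniform limit of the iterates from $0$. So $\zeta$ is holomorphic, and real for real $z_2$. Taylor's formula gives
$$F=(z_1-\zeta)^2\int_0^1(1-u)F_{11}\big(\zeta+u(z_1-\zeta),z_2\big)\,du+F(\zeta(z_2),z_2).$$
The integral is bounded and has positive real part, so the first term is a bounded holomorphic square. The second term is nonnegative for real $z_2$. It is bounded, since $|F|\le\epsilon+4\sqrt\epsilon+2$. Cauchy's estimate bounds its second derivative on $|z_2|\le r_2/2$. □

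**Lemma 8.** *There is a universal $r_*>0$ with the following property. Suppose $c\ge0$, $\max\{|\mu|,\rho\}\le\Lambda$, and $S\ge0$ on $[0,1]\times[1,\infty)\times[-1,1]$. Then at every center, $S$ is $(r_*,C(1+\Lambda)\sigma_0)$-tame in the coordinates $z$.*

*Proof.* We work on $\mathbb D(r)$, where $r\le1/4$ is decreased finitely often to smaller universal values. There each of $\theta$, $1-\theta$, $\sigma$, $\sigma\pm1$ and $1\pm\tau$ equals its central value times $1+O(r)$. Also $|H|\lesssim1$, and
$$\partial_{z_1}^2T=h_1^2/(\theta(1-\theta))$$
has modulus $\asymp h_1$. If $\Lambda=0$, then $S=T$ is tame. Assume $\Lambda>0$.

We use the following identities twice. If $R^2=\gamma^2-2\gamma\theta bu+\theta^2\rho^2u^2-\theta^2c^2$, direct differentiation gives
$$R_{uu}=\frac{\theta^2c^2(\gamma^2-\theta^2\rho^2)}{R^3},\qquad R_{\theta\theta}=\frac{\gamma^2c^2(u^2-1)}{R^3}.\tag{11}$$
Let $\sigma_*\ge16$ be a large universal constant, fixed in Case 2.

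**Case 1: $\sigma_0>\sigma_*$ and $\theta_0\rho\le\Lambda/4$.** From $S(\theta,1,0)\ge0$ we get $T\ge-\Lambda$. At the real points of the polydisc, $\theta\rho\le\Lambda/2$ and $\sigma\ge8$. Hence
$$S\ge-2\Lambda+(\Lambda-\theta\rho)\sigma\ge\Lambda\sigma/4.$$
Since $|S-T|\lesssim\Lambda\sigma_0$, Lemma 6 applies with $Y=S-T$.

**Case 2: $\sigma_0>\sigma_*$ and $\theta_0\rho>\Lambda/4$.** Here $\theta_0>1/4$ and $|\mu|<4\rho$. We eliminate $\tau$. Put
$$A=\mu-\theta b\sigma,\qquad B=\theta c\sqrt{\sigma^2-1},\qquad R^2=A^2+B^2.$$
Then (11) holds with $(\gamma,u)=(\mu,\sigma)$. On the complex bidisc $|\theta-\theta_0|\le1/8$, $|\sigma-\sigma_0|\le\sigma_0/2$, we have $R^2=\theta^2\rho^2\sigma^2(1+O(1/\sigma_0))$. For large $\sigma_*$, the root $R$ is therefore holomorphic there, with $R=\theta\rho\sigma+O(\rho)$. Cauchy's estimate gives $R_{\theta\sigma}=\rho+O(\rho/\sigma_0)\ge\rho/2$ at the center. Now
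$$S=F+\frac R2\Big(\tau+\frac AR\Big)^2+\frac R2\Big(\sqrt{1-\tau^2}-\frac BR\Big)^2,\qquad F=T+\Lambda\sigma-R.$$
On $\mathbb D(r)$ we have $\operatorname{Re}R>0$, so the last two terms are holomorphic squares of modulus $\lesssim\Lambda\sigma_0$. For real $(\theta,\sigma)$, both vanish at $\tau=-A/R\in[-1,1]$. Hence $F\ge0$ at the real points.

We check (10) for $F(z_1,z_2)$. First, $J\ge|F_{12}(0)|\ge\rho h_1$. By (11),
$$F_{11}=\frac{h_1^2}{\theta(1-\theta)}-\frac{h_1^2\mu^2c^2(\sigma^2-1)}{R^3},\qquad F_{22}=(\theta^2\rho^2-\mu^2)E,\qquad E=\frac{h_2^2\theta^2c^2}{R^3}.$$
The second term of $F_{11}$ has modulus $\lesssim\rho h_1\le J$. Evaluating at $0$ gives $h_1\lesssim J$, and so $|F_{11}|\lesssim J$ throughout.

Next, $|E|\lesssim|E(0)|\lesssim1/\rho$, and $\theta^2\rho^2-\mu^2$ varies by $O(\rho^2h_1)$. Thus $|F_{22}|\lesssim|F_{22}(0)|+\rho h_1\lesssim J$.

Lemma 7 applies. Its $M$ is $\lesssim(1+\Lambda)\sigma_0$, because $F$ differs from an affine function by $-H-R$.

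**Setup for $\sigma_0\le\sigma_*$.** We now eliminate $\sigma$. Put
$$P=\Lambda-\theta b\tau,\qquad G=\theta c\sqrt{1-\tau^2},\qquad Y=P\sigma-G\sqrt{\sigma^2-1},$$
so that $S=T+\mu\tau+Y$. A subscript $0$ marks central values. We have
$$P_0\ge\Lambda(1-\theta_0|\tau_0|)\ge\Lambda\max\{1-\theta_0,\ h_3/2\}.\tag{12}$$
At real points $G\ge0$ and $P-G\ge\Lambda-\theta\rho>0$. Consequently $P$, $G$ and $Y$ vary by $O(rP_0)$ on $\mathbb D(r)$.

Put $R=\sqrt{P^2-G^2}$ and $F=T+\mu\tau+R$. For real $(\theta,\tau)$, the value of $S$ at $\sigma=P/R\ge1$ is $F$. Hence $F\ge0$ at the real points. Let $\vartheta=(16\sigma_*)^{-2}$.

**Case 3: $\sigma_0\le\sigma_*$ and $P_0-G_0\le\vartheta P_0$.** For small $r$, the real points satisfy $P-G\le2\vartheta P$, so $R\le P/(8\sigma_*)$. They also satisfy
$$Y\ge P\big(\sigma-\sqrt{\sigma^2-1}\big)\ge P/(4\sigma_*).$$
Thus $S=F+Y-R\gtrsim P_0$. Since $|Y|\lesssim P_0\le2\Lambda$, Lemma 6 applies.

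**Case 4: $\sigma_0\le\sigma_*$ and $P_0-G_0>\vartheta P_0$.** Now $R_0^2\ge\vartheta P_0^2$. For small $r$, both $R$ and $Y+R$ are holomorphic, with positive real part and modulus $\asymp P_0$. Moreover,
$$S=F+\frac{\big(P\sqrt{\sigma^2-1}-G\sigma\big)^2}{Y+R}.$$
The last term is a holomorphic square of modulus $\lesssim\Lambda$. The function $F$ differs from an affine function by $R-H=O(1+\Lambda)$. It therefore suffices to check (10) for $F(z_1,z_3)$.

By (11) with $(\gamma,u)=(\Lambda,\tau)$,
$$F_{11}=\frac{h_1^2}{\theta(1-\theta)}-\frac{h_1^2\Lambda^2c^2(1-\tau^2)}{R^3},\qquad F_{33}=\frac{h_3^2\theta^2c^2(\Lambda^2-\theta^2\rho^2)}{R^3}.$$
Let $M_1\ge0$ be the central value of the second fraction in $F_{11}$, and let $M_3=F_{33}(0)$. Since $\Lambda-\theta_0\rho\ge\rho h_1$, each of the three fractions equals its central value times $1+O(r)$. Also $M_3\le J$ and $h_1\le J+M_1$. Hence
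$$|F_{33}|\lesssim J,\qquad|F_{11}|\lesssim J+M_1.\tag{13}$$
It remains to prove $M_1\lesssim J$, and we may assume $c>0$. We have
$$\frac{M_3}{M_1}=\frac{h_3(\Lambda^2-\theta_0^2\rho^2)}{(1-\theta_0)^2\Lambda^2}\ge\frac{h_3}{1-\theta_0}.$$
This proves the claim unless $h_3<\vartheta(1-\theta_0)/18$.

In that remaining case $|\tau_0|\ge1/2$. Differentiation gives
$$F_{113}(0)=M_1\Big(2\tau_0+3h_3\frac{R_\tau}{R}\Big|_0\Big),\qquad RR_\tau=-\theta bP+\theta^2c^2\tau.$$
At real points, $c^2\le\Lambda^2-b^2\le P(\Lambda+\theta b\tau)\le2\Lambda P$, so $|RR_\tau|\le3\Lambda P$. At the center, (12) then gives
$$3h_3\frac{|R_\tau|}{R}\le\frac{9h_3\Lambda}{\vartheta P_0}\le\frac{9h_3}{\vartheta(1-\theta_0)}\le\frac12.$$
Therefore $|F_{113}(0)|\ge M_1/2$.

Nonnegativity of $F$ now bounds $M_1$. For real $z_3$, (13) gives
$$F(0,z_3)\le F(0,z_3)+F(0,-z_3)\lesssim J.$$
Take $0<h\le r/2$ and $z_3=\pm h$, with the sign chosen so that $z_3F_{113}(0)<0$. Taylor's formula, Cauchy's estimates and (13) give
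$$\begin{aligned}0\le F(h,z_3)+F(-h,z_3)&=2F(0,z_3)+h^2\big(F_{11}(0)+z_3F_{113}(0)\big)+O\big(h^4(J+M_1)\big)\\&\le CJ-\tfrac12h^3M_1+Ch^4M_1.\end{aligned}$$
A small universal $h$ yields $M_1\lesssim J$. Lemma 7 applies.

Let $r_*$ be the smallest radius obtained in the four cases. □

We now prove Lemma 3. For a power series in $w$, let $\|\cdot\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative and dominates the supremum on the cell. If $|g|\le M$ for $\|w\|_\infty\le4$, Cauchy's estimates give
$$\|g\|\le8M,\qquad\|g-g^{[d]}\|\le8M2^{-d}.\tag{14}$$
Put $d=3k$ and $\epsilon_k=(1+\Lambda)2^{-k}$. On every cell, $(1+\Lambda)\sigma_02^{-d}\le\epsilon_k$. When $\rho\le\Lambda$, the function $S$ differs from an affine function by $O((1+\Lambda)\sigma_0)$. Hence
$$\|S-S^{[d]}\|\lesssim\epsilon_k.\tag{15}$$

*Inclusion in $\mathcal K$.* By (4) and (15), $S\ge(C_1-C)\epsilon_k$ on $\Omega_k$. Fix $\theta\in[e^{-k},1-e^{-k}]$ and any $(\sigma,\tau)$. Move first $\sigma$ and then $\tau$ to the nearest value allowed in $\Omega_k$. Each move increases $S$ by at most $O(\Lambda e^{-k})$:

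- For $\sigma>e^k$, write $Y=(P-G)\sigma+G(\sigma-\sqrt{\sigma^2-1})$. The first term is nondecreasing in $\sigma$, and the second lies in $[0,\Lambda/\sigma]$.
- For $\sigma<1+e^{-2k}$, both $\sigma$ and $\sqrt{\sigma^2-1}$ change by $O(e^{-k})$.
- In the move of $\tau$, both $\tau$ and $\sqrt{1-\tau^2}$ change by $O(e^{-2k})$, and their coefficients are $O(\Lambda e^k)$.

For large $C_1$, it follows that $S\ge0$ at the original point. By (3), $\Psi+H\le t$ on $[e^{-k},1-e^{-k}]$. At the endpoints of the two remaining intervals, $\Psi\le t-H(e^{-k})$. By convexity the same bound holds inside them, where $H\le H(e^{-k})$. So the point lies in $\mathcal K$.

*Tightness.* Take a point of $\mathcal K$ and set $c=\frac D2\|\omega_\perp\|_2$. By (1) and (3), Lemma 8 applies on every cell. From its decomposition form
$$Q=\sum_j\big(f_j^{[d]}\big)^2+\sum_i\big(g_i^{[d]}+C\epsilon_k\big).$$
Apply (14) to each $f_j$, and to each $g_i$ minus its affine part. For large $C$, the polynomials $g_i^{[d]}+C\epsilon_k$ are nonnegative on $[-1,1]$. The Markov–Lukács theorem gives $Q\in\Sigma_d$. Together with (15), the same estimates give $\|S^{[d]}-Q\|\lesssim\epsilon_k$.

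For monomials $A,B$ of degree at most $d$,
$$1\pm AB=\tfrac12(A\pm B)^2+\tfrac12(1-A^2)+\tfrac12(1-B^2)\in\Sigma_d,$$
because $1-A^2$ telescopes into terms $(\text{monomial})^2(1-w_i^2)$. Hence $g+\|g\|\in\Sigma_d$ for every real polynomial $g$ of degree at most $2d$. Taking $g=S^{[d]}-Q$ shows that $S^{[d]}+C'\epsilon_k\in\Sigma_d$ for a universal $C'$.

Increasing $t$ adds a constant to $S$. Since $H(e^{-k})\le(k+1)e^{-k}\lesssim2^{-k}$, an increase of $O(\epsilon_k)$ satisfies all of (4). □

### C.5 Proof of Lemma 4

Assume (1). Projecting $x$ onto the box with opposite corners $a,\hat a$ decreases both $\ell_1$ distances by the length of the move. It therefore does not decrease the left side in Definition 2. On the box that expression is convex, so only the vertices matter.

Let $x_A$ be the vertex equal to $\hat a$ on $A$ and to $a$ elsewhere. Then
$$m+\omega^\top x_A-U(d(A))=v_0+v(A),$$
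and membership in $\mathcal K$ is equivalent to
$$e^{-U(d(A))}+e^{v_0+v(A)}\le e^{5n^2\eta}\qquad\forall A\subseteq[n].\tag{16}$$

*Inclusion in $\mathcal K$.* Put $\eta_l=l(n+1)\eta$. We claim that
$$\chi(u+d(A))\le\chi(u)+\sum_{i\in A}\varphi_{i,l}(u)+\eta_l\qquad\text{for }A\subseteq[l],\ u\in I_l.\tag{17}$$
This is trivial for $l=0$. If $l\notin A$, the induction step follows from the left inequality of (5). If $l\in A$, apply the induction hypothesis to $A\setminus\{l\}$ at $u+d_l\in I_{l-1}$:
$$\begin{aligned}\chi(u+d(A))&\le\chi(u+d_l)+\sum_{i\in A\setminus\{l\}}\varphi_{i,l-1}(u+d_l)+\eta_{l-1}\\&\le\chi(u+D_l)-\sum_{i\in[l]\setminus A}\varphi_{i,l-1}(u+d_l)+\eta_{l-1}+\eta\\&\le\chi(u+D_l)-\sum_{i\in[l]\setminus A}\varphi_{i,l}(u)+\eta_{l-1}+l\eta\\&\le\chi(u)+\sum_{i\in A}\varphi_{i,l}(u)+\eta_{l-1}+(l+1)\eta.\end{aligned}$$
The last three lines use (6) at level $l-1$, the right inequality of (5), and (6) at level $l$. This proves (17).

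With $l=n$ and $u=0$, inequalities (17) and (7) give $v_0+v(A)+\chi(d(A))\le(n+1)^2\eta$. By (8), $w_0^Z\ge(1+2^{-k}Z)^{-1}\ge\exp(-2^{-k}Z)$, so $w_k^Z\ge e^{-Z}$. Hence $e^{-U}+e^{-\chi}\le e^\eta$. Since $(n+1)^2+1\le5n^2$, (16) follows.

*Tightness.* Take a point of $\mathcal K$ and increase $t$ by $5n^2\eta+2^{-k}(1+2\Lambda)$, which is at most $31n^32^{-k}(1+\Lambda)$. Then (16) holds with right side $1$. Since $f>0$, both $U(0)$ and $U(D)$ exceed $2^{-k}(1+2\Lambda)$. Therefore $\operatorname{Re}U\ge2^{-k}$ on the complex strip
$$-2^{-k}D\le\operatorname{Re}u\le D+2^{-k}D.$$
We first solve (5)–(7) with holomorphic functions, and then pass to splines. Put
$$\chi=-\log(1-e^{-U})=\sum_{j\ge1}e^{-jU}/j.$$
On the strip, $\chi$ is holomorphic, $|\chi|\le k+1$ and $\operatorname{Re}\chi\ge-\log2$. On $[0,D]$ it is positive and convex. Moreover, $v_0+v(A)+\chi(d(A))\le0$ for all $A$.

The set function $\Phi(A)=\chi(0)-\chi(d(A))-v(A)$ is submodular and vanishes at $\emptyset$. For an ordering $\prec$ of $[n]$, its greedy vector has entries $\Phi(\{j:j\preceq i\})-\Phi(\{j:j\prec i\})$. The theorem of Edmonds (1970) states that some convex combination $g$ of greedy vectors satisfies
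$$\min_A\Phi(A)=\sum_i\min\{g_i,0\}.$$
Regard this combination as a random ordering, and define
$$\varphi_{i,l}(u)=\mathbb E\big[\chi(u+L_{i,l}+d_i)-\chi(u+L_{i,l})\big],\qquad L_{i,l}=\sum_{j\le l,\ j\prec i}d_j.$$
These functions satisfy (5)–(7) with $\eta$ replaced by $0$:

- (5) holds because $L_{i,l}-L_{i,l-1}\in\{0,d_l\}$ and increments of a convex function are nondecreasing.
- (6) holds by telescoping along each ordering.
- (7) holds because $g_i=-v_i-\varphi_{i,n}(0)$ and $v_0+\chi(0)\le\min_A\Phi(A)$.

For $Z\in\{U,\chi\}$, let $W_j^Z=(1+2^{-k}Z)^{-2^j}$. Since $\operatorname{Re}Z\ge-\log2$, these functions are holomorphic and bounded by $3$ on the strip. On $[0,D]$ they lie in $(0,1]$. For $x\ge0$ and $K=2^k$,
$$(1+x/K)^{-K}-e^{-x}\le(1+x/K)^{-K}\frac{x^2}{2K}\le(1+x/2)^{-2}\frac{x^2}{2K}\le\frac2K.$$
Since $e^{-U}+e^{-\chi}=1$, we get $W_k^U+W_k^\chi\le1+4\cdot2^{-k}$.

Each of $\chi$, $\varphi_{i,l}$ and $W_j^Z$ is holomorphic and bounded by $2(k+1)$ wherever $\operatorname{Re}u$ is within $2^{-k}D$ of its interval of definition. For each spline piece, this region contains the concentric disc whose radius is three times the half-length of the piece. Taylor polynomials of degree $6k$ thus give spline approximations with error at most
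$$(k+1)3^{-6k}\le\epsilon:=2^{-4k-4}.$$
Use these splines, adding $\epsilon$ to the one for $\chi$. Obtain $w_j^Z$ by adding $8^{j+1}\epsilon$ to the one for $W_j^Z$. The errors in (5)–(7) are then at most $(n+2)\epsilon\le\eta$.

The first matrix inequality of (8) holds exactly before the approximation, and neither diagonal entry has decreased. For the second, $(8^{j+1}+1)\epsilon\le2^{-k}$ gives
$$(w_j^Z)^2\le W_{j+1}^Z+3(8^{j+1}+1)\epsilon\le W_{j+1}^Z+(8^{j+2}-1)\epsilon\le w_{j+1}^Z.$$
Finally, $w_k^U+w_k^\chi\le1+6\cdot2^{-k}\le1+\eta$. □

### C.6 Proof of Lemma 5

The box $B(u)=\prod_i[x_i^-(u),x_i^+(u)]$ is nonempty. Its points are at distance exactly $u$ from $a$ and $D-u$ from $\hat a$. So (9) is the constraint of Definition 2 restricted to $B(u)$.

For any $x$, the triangle inequality gives $u\in[0,D]$ and $h\ge0$ with $\|x-a\|_\infty=u+h$ and $\|x-\hat a\|_\infty=D-u+h$. Then $x_i\in[x_i^-(u)-h,\ x_i^+(u)+h]$ for all $i$. Projecting $x$ onto $B(u)$ lowers the penalty by $(\lambda+\hat\lambda)h$ and the loss by at most $\|\omega\|_1h$. Under (1), it therefore suffices to impose (9) for all $u\in[0,D]$.

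The listed points include $0$ and $D$, and every $x_i^\pm$ is affine between consecutive ones. On each such interval, the left side of (9) is convex in $u$ and the right side is affine. Hence the listed points suffice. □

### C.7 Proof of Theorem 1

Lemmas 3, 4 and 5 give sets that are $O(2^{-k})$-tight for $q=2$, $31n^32^{-k}$-tight for $q=1$, and exact for $q=\infty$. With the stated values of $k$, Lemma 2 gives $V\le V'\le(1+\delta)V$. The sizes for $q=2$ and $q=1$ were counted in Appendices B.1 and B.2. For $q=\infty$, each of the at most $2n$ constraints (9) needs $O(n)$ linear inequalities and two exponential cones. □

### C.8 Proof of Proposition 2

Let $\theta_j=\sin^2(\pi j/(2K))$ for $0\le j\le K$. Using (2), impose $\Psi(\theta_j)+H(\theta_j)\le t-3/K^2$ for all $j$.

For $\theta\in(\theta_j,\theta_{j+1})$, the excess of $H(\theta)$ over its chord is a weighted average of the Bernoulli Kullback–Leibler divergences of $\theta_j$ and $\theta_{j+1}$ from $\theta$. Bounding these by $\chi^2$ divergences bounds the excess by
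$$(\theta-\theta_j)(\theta_{j+1}-\theta)\Big(\frac1\theta+\frac1{1-\theta}\Big)\le\big(\sqrt{\theta_{j+1}}-\sqrt{\theta_j}\big)^2+\big(\sqrt{1-\theta_j}-\sqrt{1-\theta_{j+1}}\big)^2\le\frac{\pi^2}{4K^2}.$$
Since $\Psi$ is convex, the constraints imply $\Psi+H\le t$ on $[0,1]$. They therefore define a $3/K^2$-tight set, and Lemma 2 completes the proof. □
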